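# How Many Objectives Force the Abadie Constraint Qualification?

Claude

*Autonomous unpublished manuscript*

**Abstract** Stein and Volk (J Optim Theory Appl, 2023) show that the weak, proper and strong multiobjective Guignard constraint qualifications reduce to the Abadie constraint qualification once the number $m$ of objectives reaches the number $n$ of variables. We study how far this threshold can be lowered at points where a form of degree at most $d$ vanishes on the tangent cone but not on the linearization cone. For analytic equality constraints, every violation of the Abadie condition is of this kind for some $d$.

For $d=2$, the optimal threshold of the weak and the proper condition is $\lfloor n/2\rfloor+1$. For $d=3$, it is $n-\Theta(n^{1/3})$ for the weak and $n-\Theta(n^{1/2})$ for the proper condition. For each fixed $d$ and large $n$, both thresholds drop by a positive power of $n$, but for the weak condition the exponent must decay at least exponentially in $d$. A single equation of degree $O(\log\log n)$ rules out any improvement for the weak condition, and defect degree $\Omega((\log\log n)^{1/5})$ is necessary for this. For the strong condition, no improvement is possible even for $d=2$.

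**Keywords** Multiobjective Guignard constraint qualification · Abadie constraint qualification · Degenerate constraint · Real form · Borsuk–Ulam theorem

**Mathematics Subject Classification** 90C29 · 90C46 · 14P05

## 1 Introduction

The subject of this article is the problem

$$\min f(x)\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n\mid g(x)\leqq 0,\ h(x)=0\}\tag{MOP}$$

with continuously differentiable vector functions $f,g,h$, where $f$ has $m$ components and $n\ge2$. Vector inequalities $\leqq$ and $<$ are read componentwise. A *form* is a real homogeneous polynomial, and logarithms are taken to base two.

For $m=1$, the weakest constraint qualification is that of Guignard [6], but it does not suffice for several objectives [17]. Haeser and Ramos [8] and Stein and Volk [15] identify its replacements: the weak, proper and strong multiobjective Guignard constraint qualifications (WMOGCQ, PMOGCQ, SMOGCQ). By [15, Th. 4.5], all three equal the Abadie constraint qualification (ACQ) for $m\ge n$, and they are in general weaker for $m<n$.

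The example behind the last statement is the boundary of the nonnegative orthant. It is very degenerate: a form needs degree $n$ to vanish on this set without vanishing on the orthant. For a complementarity condition $x_1,x_2\ge0$, $x_1x_2=0$, degree two is enough. We call this number the *defect degree* (Definition 2.1) and ask whether fewer than $n$ objectives suffice when it is bounded.

Let $n-\kappa_W(n,d)$ be the least number of objectives for which the WMOGCQ fails at all points of defect degree at most $d$. Define $\kappa_P$ and $\kappa_S$ likewise. The result from [15] amounts to the nonnegativity of these savings. Table 1 lists what we prove.

**Table 1** Savings over the threshold $m\ge n$

| Defect degree at most | $\kappa_W$ | $\kappa_P$ | $\kappa_S$ |
|---|---|---|---|
| $2$ | $\lceil n/2\rceil-1$ | $\lceil n/2\rceil-1$ | $0$ |
| $3$ | $\Theta(n^{1/3})$ | $\Theta(n^{1/2})$ | $0$ |
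| fixed $d\ge2$ | $\Omega(n^{\alpha_d})$ and $O(n^{\beta_d})$ | $\Omega(n^{\alpha_d})$ | $0$ |

Here and below,

$$\alpha_d=2^{-4d^5},\qquad \beta_d=4^{-\lfloor (d-1)/5\rfloor}.$$

The lower bounds allow any number of inequality and equality constraints. The upper bounds on $\kappa_W$ and $\kappa_P$ come from single homogeneous equations.

We know of no earlier result that lowers the threshold of [15] in terms of a degree. The ACQ and the scalar Guignard condition for generic families of constraints are studied in [9]. Our main tool is an open cylinder, with many straight directions, in the complement of a real hypersurface. It has a relative over finite fields, where polynomials of low degree are constant on large affine subspaces [3]. Further sources of ideas are named where they are used.

Section 2 recalls the constraint qualifications and introduces the defect degree. Section 3 contains the results on real forms, and Sect. 4 turns them into lower bounds on the savings. Section 5 constructs the examples and states the main theorems. Section 6 lists the remaining gaps. An auxiliary lemma is proved in the appendix.

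## 2 Preliminaries

### 2.1 Multiobjective Guignard Constraint Qualifications

For $\bar x\in X$, let $T$ be the Bouligand tangent cone and $L$ the linearization cone. Then $T$ is closed, $L$ is polyhedral, and $0\in T\subseteq L$. The ACQ means $T=L$. We write $\Lambda=L\cap(-L)$ for the lineality space of $L$. For $V\in\mathbb R^{n\times m}$, put

$$\Gamma_>(V)=\{y\mid V^\top y>0\},\quad \Gamma_\geqq(V)=\{y\mid V^\top y\geqq0\},\quad \Gamma_\ge(V)=\Gamma_\geqq(V)\setminus\ker V^\top .$$

By [15, Def. 4.1, Lem. 4.3], the three conditions require the following implications for all nonzero $V\in\mathbb R^{n\times m}$:

- WMOGCQ$_m$: $\ \Gamma_>(V)\cap T=\emptyset\ \Rightarrow\ \Gamma_>(V)\cap L=\emptyset$,
- PMOGCQ$_m$: $\ \Gamma_\ge(V)\cap T=\emptyset\ \Rightarrow\ \Gamma_\ge(V)\cap L=\emptyset$,
- SMOGCQ$_m$: $\ \Gamma_\geqq(V)\cap T=\{0\}\ \Rightarrow\ \Gamma_\geqq(V)\cap L=\{0\}$.

According to [15, Ths. 4.2, 4.4, 4.5],

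$$\text{ACQ}\Rightarrow\text{PMOGCQ}_m\Rightarrow\text{WMOGCQ}_m\Rightarrow\text{SMOGCQ}_m,\tag{1}$$

with equivalences for $m\ge n$. A violation for some $m$ persists for all larger $m$, since columns of $V$ may be repeated.

The WMOGCQ$_m$ fails exactly when some objective with $m$ components has $\bar x$ as a local Pareto optimal point that is not a weak Kuhn–Tucker point [15, Th. 5.1]. The other two conditions play the same role for Ishizuka–Tuan proper optimality and for strict optimality of order one [15, Ths. 5.2, 5.3].

### 2.2 The Defect Degree

**Definition 2.1** The *defect degree* at $\bar x$ is the least degree of a form that vanishes on $T$ but not identically on $L$. It is $\infty$ if there is no such form.

A finite defect degree excludes the ACQ. For analytic equations the converse also holds.

**Proposition 2.1** *Suppose that there are no inequality constraints, that $h$ is real analytic, and that the ACQ fails at $\bar x$. Then the defect degree at $\bar x$ is finite.*

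*Proof* Choose a maximal family of components of $h$ with linearly independent gradients at $\bar x$. Near $\bar x$, its zero set is a manifold with an analytic parametrization $\psi(u)=\bar x+u+o(\|u\|)$, $u\in L$. If $h\circ\psi$ were identically zero, $X$ would locally equal this manifold and the ACQ would hold. So some component satisfies $h_j(\psi(u))=p(u)+o(\|u\|^d)$ with a nonzero form $p$ of degree $d$ on $L$. Taking limits along feasible sequences gives $p=0$ on $T$. □

The proof bounds the defect degree by the order of vanishing of the reduced equations.

**Definition 2.2** For $d\ge2$, let $\kappa_W(n,d)$ be the largest $k\in\{0,\dots,n-1\}$ such that the WMOGCQ$_{n-k}$ fails at every point of defect degree at most $d$, for every constraint system on $\mathbb R^n$. Define $\kappa_P(n,d)$ and $\kappa_S(n,d)$ in the same way with the PMOGCQ and the SMOGCQ.

By (1), these numbers exist and satisfy $\kappa_S\le\kappa_W\le\kappa_P$. The following example shows that bounding the degrees of $g$ and $h$ instead would give no savings.

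**Example 2.1** For the constraint $x_1^2\le x_2^2+\dots+x_n^2$ and $\bar x=0$, we have $T=X\ne\mathbb R^n=L$. Every line meets $T$. For $V\in\mathbb R^{n\times(n-1)}$, the set $\Gamma_\ge(V)$ is empty or contains a line. Hence the PMOGCQ$_{n-1}$ holds.

## 3 Axes of Real Forms

### 3.1 Motivation and Definition

If $V$ has $n-k$ columns, then $\Gamma_>(V)$ is open and invariant under translations by a $k$-dimensional subspace. To violate the WMOGCQ$_{n-k}$, we therefore need an open family of parallel affine subspaces that avoid $T$. The next definition will provide such families.

For a form $p$ of degree $d$, write

$$p(x+sy)=\sum_{i=0}^d s^i\,p_y^{[i]}(x).$$

Thus $p_y^{[i]}$ is a form of degree $d-i$, and $p_y^{[1]}=\partial_yp$ is the directional derivative. A form is *definite* on a subspace $K$ if it has no zero in $K\setminus\{0\}$. Nonzero constants are definite. For $\dim K\ge2$, a definite form has even degree.

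**Definition 3.1** A subspace $K$ is an *axis of $p$ at $y$* if there is some $j\in\{0,\dots,d\}$ such that

(a) $p_z^{[i]}$ vanishes on $K$ for all $z$ and all $i<j$,

(b) $p_y^{[j]}$ is definite on $K$.

Let $A(d,k)$ be the least number with the following property. For every nonzero form of degree $d$ in at least $A(d,k)$ variables, and every nonempty open set $\Omega$, there is a $k$-dimensional axis at some $y\in\Omega$.

The freedom to prescribe $\Omega$ will take care of inequality constraints.

### 3.2 Cubic Forms

The first lemma uses the standard characteristic class argument for odd forms; compare [4, Sect. 2].

**Lemma 3.1** *A cubic form $p$ in $n>k(k+1)/2$ variables vanishes on some $k$-dimensional subspace.*

*Proof* For unit vectors $z_1,\dots,z_k$, consider the coefficients of $\xi\mapsto p(\sum_i\xi_iz_i)$ and the products $z_i^\top z_l$, $i<l$. Each of these functions is odd in the vectors $z_i$ with $i$ in some nonempty set $I$, and even in the others. It is therefore a section of a line bundle over $(\mathbb RP^{n-1})^k$ with first Stiefel–Whitney class $\sum_{i\in I}t_i$.

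Each index lies in $1+\binom k2+(k-1)=k(k+1)/2$ of the sets $I$. So the product of the classes is a nonzero polynomial over $\mathbb F_2$ of degree less than $n$ in each $t_i$. It remains nonzero in the cohomology ring $\mathbb F_2[t_1,\dots,t_k]/(t_1^n,\dots,t_k^n)$. Hence the sections have a common zero, which gives an orthonormal basis of the required subspace. □

The second lemma can also be derived from Green's restriction theorem [7].

**Lemma 3.2** *Let $D$ be a linear space of quadratic forms on $\mathbb R^R$ with $\dim D>(k-1)R$. Then there is some $Z\in\mathbb R^{R\times k}$ such that every quadratic form on $\mathbb R^k$ equals $q\circ Z$ for some $q\in D$.*

*Proof* Let $B(z,z')\in D^*$ evaluate the polar form of $q\in D$ at $(z,z')$. The vectors $B(z,z)$ span $D^*$.

Suppose the claim is false. Then for every $Z=(z_1,\dots,z_k)$ there is a symmetric matrix $C\ne0$ with $\sum_{i,l}C_{il}B(z_i,z_l)=0$. After a change of basis in $\mathbb R^k$ arbitrarily close to the identity, we have $C_{kk}\ne0$. For a dense set of matrices $Z$, therefore,

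$$B(z_k,z_k)\in W(Z):=\sum_{i<k}B(z_i,\mathbb R^R).$$

On the open set where $\dim W(Z)$ is maximal, $W(Z)$ varies continuously, so the inclusion holds on this whole set. As $W(Z)$ does not depend on $z_k$, we get $W(Z)=D^*$ there. This contradicts $\dim W(Z)\le(k-1)R$. □

**Proposition 3.1** *For $k\ge2$ we have $A(3,k)\le4k^3$.*

*Proof* Let $p\neq0$ be a cubic form in $n\ge4k^3$ variables. Let $R$ be the maximal rank of the quadratic forms $\partial_yp$. It is attained on a dense set, hence at some $y_0\in\Omega$.

*Case 1: $R\ge2k^2$.* Then $\partial_{y_0}p$ is definite on a subspace of dimension $k^2>k(k+1)/2$. By Lemma 3.1, $p$ vanishes on a $k$-dimensional subspace of it. This is an axis with $j=1$.

*Case 2: $R<2k^2$.* Let $N$ be the kernel of the quadratic form $\partial_{y_0}p$, and let $Y$ be a complement, so that $\dim Y=R$. We use the maximal rank argument of Flanders [5]. For $0\ne x\in N$ and any $y$, the Gram determinant of $\partial_{y_0+ty}p$ on $Y\oplus\mathbb Rx$ is $c\,t\,\partial_yp(x)+O(t^2)$ with $c\ne0$. It vanishes by the maximality of $R$. Hence $\nabla p$ and $p$ vanish on $N$, and

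$$p(w+x)=p(w)+\partial_xp(w)\qquad(w\in Y,\ x\in N).\tag{2}$$

Consider the linear map $x\mapsto\partial_xp|_Y$ on $N$. By (2), $p$ is invariant under translations by its kernel. If the kernel has dimension at least $k$, it contains a $k$-dimensional axis, with $j=3$, at any $y\in\Omega$ with $p(y)\ne0$.

Otherwise the image has dimension greater than $n-R-k\ge(2k-1)R$. Lemma 3.2 yields a map $Z:\mathbb R^{2k}\to Y$, necessarily injective, such that the forms $(\partial_xp)\circ Z$, $x\in N$, exhaust all quadratic forms. So we can write

$$p(Z\xi)=\sum_{l=1}^{2k}\xi_l\,\partial_{x_l}p(Z\xi)\quad\text{with } x_l\in N.$$

Put $Z'\xi=Z\xi-\sum_l\xi_lx_l$. This map is injective. By (2), $p\circ Z'=0$ and $(\partial_xp)\circ Z'=(\partial_xp)\circ Z$ for $x\in N$. Hence $(\partial_yp)\circ Z'$ is nondegenerate for some $y$, and then also for some $y\in\Omega$. It is definite on a $k$-dimensional subspace, whose image under $Z'$ is an axis with $j=1$. □

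### 3.3 Forms of Arbitrary Degree

Fix $d\ge2$ and put

$$\gamma=3(d+1)^{d+1},\qquad\rho=(d+2)^2\gamma .$$

The following tool is a simultaneous version, with an explicit bound, of the theorem of Dol'nikov and Karasev [4]. Its proof is given in Appendix A.

**Lemma 3.3** *Let $u\ge2$. For at most $u$ forms of degree at most $d$ in at least $u^\gamma$ variables, there is a $u$-dimensional subspace on which each of them is zero or definite.*

This lemma alone does not produce an axis, because condition (a) of Definition 3.1 involves a number of forms that grows with $n$. We will enforce (a) by placing $p$ in a power of an ideal with few generators.

The *strength* of a form is the least number of products of two forms of positive degree that sum to it [1, 14]. It is $0$ for the zero form and $\infty$ for a nonzero linear form. The next lemma is an instance of the principle that high strength makes derivatives independent; compare [10, 14].

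**Lemma 3.4** *Let $q_1,\dots,q_r$ be forms on $\mathbb R^n$ of degrees $1\le d_a\le d_1=i$, and let $N\in\mathbb N$. Suppose that every form $q_1-\sum_{a\ge2,\,d_a=i}c_aq_a$ with real $c_a$ has strength greater than $r(2N)^{i-1}$. Then all $Z$ in a dense subset of $\mathbb R^{n\times N}$ have the following property. For each form $\varphi$ of degree $i-1$ on $\mathbb R^N$, there is some $v\in\mathbb R^n$ with*

$$(\partial_vq_1)\circ Z=\varphi,\qquad(\partial_vq_a)\circ Z=0\quad(a\ge2).$$

*Proof* Expand $\nabla q_a(Z\xi)=\sum_{|\beta|=d_a-1}\xi^\beta G_{a,\beta}(Z)$. There are at most $rN^{i-1}$ vectors $G_{a,\beta}$, and each is homogeneous of multidegree $\beta$ in the columns of $Z$.

It suffices to show that no $G_{1,\beta}$ lies in the span of the other vectors over the field of rational functions of $Z$. Indeed, there are then rational vectors $v_\beta(Z)$ whose inner product is $1$ with $G_{1,\beta}$ and $0$ with all the others. Wherever they are all defined, $v=\sum_\beta\varphi_\beta v_\beta(Z)$ works, where $\varphi=\sum_\beta\varphi_\beta\xi^\beta$.

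Assume $G_{1,\beta}=\sum_{\mu\ne(1,\beta)}c_\mu G_\mu$ with rational functions $c_\mu$, all defined at some $Z_0$. Substitute $Z=Z_0+W$ and compare the Taylor components of multidegree $\beta$ in $W$. With superscripts denoting multidegrees, this gives

$$G_{1,\beta}(W)-\sum_{a\ge2,\,d_a=i}c_{a,\beta}(Z_0)\,G_{a,\beta}(W)=\sum_\mu\ \sum_{0\ne\theta\leqq\beta}c_\mu^{\theta}(W)\,G_\mu^{\beta-\theta}(W).$$

Here we used that $G_{a,\beta'}(Z_0+W)$ has no component of multidegree $\beta$ unless $\beta'\geqq\beta$, which forces $\beta'=\beta$ and $d_a=i$.

Set all columns of $W$ equal to $x$ and take the inner product with $x$. By Euler's identity, the left side becomes a positive multiple of $q_1-\sum_ac_{a,\beta}(Z_0)q_a$. The right side becomes a sum of at most $rN^{i-1}2^{i-1}$ products of two forms of positive degree. This contradicts the assumption. □

Now fix a nonempty open set $\Omega\subseteq\mathbb R^n$. For a nonzero form $p$ of degree $\delta\le d$ and $k\ge2$, let $\nu_k(p)$ be the least $i$ such that either $i=\delta$, or $p_y^{[i]}$ is definite on some $k$-dimensional subspace for some $y\in\Omega$. Three properties follow from the definition.

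- (N1) $\nu_k(p)$ is nondecreasing in $k$, and $\nu_k(p)\equiv\delta\pmod2$.
- (N2) If $k\le n$, then $p_y^{[\nu_k(p)]}$ is definite on some $k$-dimensional subspace for some $y\in\Omega$.
- (N3) If $y\in\Omega$, $\dim K\ge k$, and each $p_y^{[i]}$ is zero or definite on $K$, then $p(x+sy)=O(s^{\nu_k(p)})$ for $x\in K$.

The next proposition is the core of the argument. Its proof borrows from Moshkovitz and Woodruff [13] the device of splitting a whole basis of forms of low strength at once. Ideals with few generators of odd degree appear, for a different purpose, in [11].

**Proposition 3.2** *Let $p\ne0$ be a form of degree $\delta\le d$, let $k\ge2$, and put $b_\delta=(3\rho^d)^\delta$. Then $p\in J^{\nu_k(p)}$ for an ideal $J$ generated by at most $k^{b_\delta}$ forms of odd degree at most $d$.*

*Proof* We use induction on $\delta$. The case $\delta=0$ is trivial, as $J^0$ is the whole ring. Let $\delta\ge1$ and $j=\nu_k(p)$. If $n\le k^{\rho^d}$, take $J=(x_1,\dots,x_n)$. So assume $n>k^{\rho^d}$.

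We consider representations

$$\nabla p=\sum_ap_a\nabla q_a,\tag{3}$$

where $q_a$ is a form of degree $d_a\ge1$ and $p_a$ is a nonzero form of degree $\delta-d_a$. Let $\varepsilon_a\in\{0,1\}$ be the parity of $d_a$. For $i=\delta,\dots,0$ we establish the following statement.

$(H_i)$ With $u=k^{\rho^{\delta-i}}$, there is a representation (3) with at most $u$ terms such that $\nu_u(p_a)+\varepsilon_a\ge j$ whenever $d_a>i$.

The identity $\nabla p=1\cdot\nabla p$ proves $(H_\delta)$.

*Step 1: Choice of a basis.* Assume $(H_i)$ with $i\ge1$, and put

$$N=u^{(d+2)\gamma},\qquad\sigma=u(2N+2)^d .$$

Then $N\le u^\rho<n$ and $2\sigma u\le u^{2d+3}N^d\le u^\rho$.

Let $U$ be the span of the $q_a$ of degree $i$. Let $U_0$ be the span of those elements of $U$ that have strength at most $\sigma$. Choose a basis of $U_0$ consisting of such elements, and extend it to a basis of $U$. Rewrite the terms of (3) with $d_a=i$ in this basis and discard zero terms. The number of terms does not grow.

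*Step 2: Each term with $d_a=i$ and $q_a\notin U_0$ satisfies $\nu_N(p_a)+\varepsilon_a\ge j$.* Suppose that this fails for $a=1$. By the parity statement in (N1),

$$\nu_N(p_1)+\varepsilon_1\le j-2.\tag{4}$$

By (N2), there are $y\in\Omega$ and an injective $Z\in\mathbb R^{n\times N}$ such that $(p_1)_y^{[\nu_N(p_1)]}$ is definite on the range of $Z$. This is an open condition on $(Z,y)$.

Subtracting from $q_1$ any combination of the other $q_a$ of degree $i$ gives a form outside $U_0$, and hence of strength greater than $\sigma$. So Lemma 3.4 applies to the $q_a$ with $d_a\le i$, with $N+1$ columns. After a small perturbation, the matrix $(Z,y)$ has the property stated there.

The forms $p_y^{[l]}$ and $(p_a)_y^{[l]}$ number at most $(u+1)(d+1)\le u^{d+2}$. By Lemma 3.3, each of them is zero or definite on a common $u$-dimensional subspace $K$ of the range of $Z$. For $x\in K$, (N3) and $(H_i)$ yield

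$$p(x+sy)=O(s^j),\qquad p_a(x+sy)=O(s^{j-1})\quad(d_a>i).\tag{5}$$

Moreover, $p_1(x+sy)=s^\mu\pi(x)+O(s^{\mu+1})$ on $K$, where $\mu\le\nu_N(p_1)$ and $\pi$ is definite on $K$. By (4), $\mu+1\le j-1$.

Let $\varphi(\xi)$ be a form of degree $i-1$ on $\mathbb R^N$. Lemma 3.4 provides $v=v(\varphi)$ with $\partial_vq_1(Z\xi+sy)=\varphi(\xi)$, and with $\partial_vq_a(Z\xi+sy)=0$ for all other $a$ with $d_a\le i$. From (3) and (5) we obtain

$$\partial_vp(Z\xi+sy)=s^\mu\pi(Z\xi)\varphi(\xi)+O(s^{\mu+1})\qquad(Z\xi\in K).\tag{6}$$

*Case 1: $i$ is odd.* Let $v=v(\|\xi\|^{i-1})$. By (5) and (6), for $Z\xi\in K$,

$$p_{y+tv}^{[\mu+1]}(Z\xi)=t\,\pi(Z\xi)\|\xi\|^{i-1}+O(t^2).$$

For small $t\ne0$, this form is definite on $K$, and $y+tv\in\Omega$. Hence $\nu_k(p)\le\mu+1<j$.

*Case 2: $i$ is even.* Let $B$ be the matrix with columns $v(\xi_l\|\xi\|^{i-2})$, $l=1,\dots,N$. By (5) and (6), for $Z\xi\in K$,

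$$p_y^{[\mu]}\big((Z+tB)\xi\big)=t\,\pi(Z\xi)\|\xi\|^i+O(t^2).$$

For small $t\ne0$, the form $p_y^{[\mu]}$ is thus definite on a $u$-dimensional subspace. Hence $\nu_k(p)\le\mu<j$.

Both cases contradict $j=\nu_k(p)$, which completes Step 2.

*Step 3: Proof of $(H_{i-1})$.* Write each $q_a\in U_0$ as a sum of at most $\sigma$ products $PQ$, and insert $\nabla(PQ)=P\nabla Q+Q\nabla P$ into (3). The new terms have $d_a<i$, and there are at most $2\sigma u\le u^\rho$ terms in total. By Step 2 and (N1), $(H_{i-1})$ holds.

*Step 4: Conclusion.* Take the representation from $(H_0)$, where $u\le k^{\rho^d}$. By induction, $p_a\in J_a^{\nu_u(p_a)}$ for ideals $J_a$ with at most $u^{b_{\delta-1}}$ generators of odd degree. Let $J$ be generated by all $J_a$ and all $q_a$ of odd degree. Then $p_aq_a\in J^j$ for every $a$. Euler's identity turns (3) into $\delta p=\sum_ad_ap_aq_a$, so $p\in J^j$. The number of generators is at most

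$$u(1+u^{b_{\delta-1}})\le u^{3b_{\delta-1}}\le k^{b_\delta}.\qquad\square$$

**Theorem 3.1** *For $d,k\ge2$ we have $A(d,k)\le k^{1/\alpha_d}$.*

*Proof* Put $b=b_d$ and $k_l=k^{(b\gamma)^l}$. Let $p\ne0$ be a form of degree $d$ in $n\ge k_d$ variables. By (N1), the nondecreasing sequence $\nu_{k_0}(p),\dots,\nu_{k_d}(p)$ takes at most $\lfloor d/2\rfloor+1\le d$ values. So $\nu_{k_l}(p)=\nu_{k_{l+1}}(p)=:j$ for some $l<d$.

Proposition 3.2 gives $p\in J^j$, where $J$ has at most $k_l^b$ generators of odd degree. By (N2), there is some $y\in\Omega$ such that $p_y^{[j]}$ is definite on a subspace $E$ of dimension $k_{l+1}=(k_l^b)^\gamma$. Odd forms cannot be definite in dimension at least two, so Lemma 3.3 yields a $k$-dimensional subspace $K\subseteq E$ on which $J$ vanishes. Then $p(x+sz)=O(s^j)$ for all $x\in K$ and all $z$. Hence $K$ is an axis at $y$.

Finally, $\log\gamma\le\log\rho\le d^2+3d+2\le3d^2$. This gives $\log(b\gamma)\le3d^4+2d+3d^2\le4d^4$, and thus $(b\gamma)^d\le2^{4d^5}$. □

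## 4 Lower Bounds on the Savings

### 4.1 From Forms to Violated Constraint Qualifications

Throughout this section, $\bar x$ has defect degree at most $d$, and $p$ is a form that vanishes on $T$ but not on $L$. After multiplication by a power of a suitable linear form, $p$ has degree exactly $d$.

The first lemma handles small lineality spaces. The idea that projections detect faces of low dimension is familiar from [2].

**Lemma 4.1** *Let $L$ be any polyhedral cone with lineality space $\Lambda$, and let $p$ be a form of degree $d\ge1$ that does not vanish on $L$. Then there is a matrix $V$ with at most $\min\{\dim L,\dim\Lambda+d\}$ columns such that $\Gamma_>(V)$ meets $L$ but not $L\cap\{p=0\}$.*

*Proof* Let $F$ be a minimal face of $L$ on which $p$ does not vanish identically. It has at least $\dim F-\dim\Lambda$ facets. These span distinct hyperplanes of $\operatorname{span}F$, and $p$ vanishes on all of them. Hence $\dim F\le\dim\Lambda+d$.

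Choose $z\in F$ with $p(z)\ne0$. A narrow simplicial cone around $z$ in $\operatorname{span}F$ gives a matrix $V_0$ with $\dim F$ columns such that

$$V_0^\top z>0,\qquad\Gamma_\geqq(V_0)\cap F\cap\{p=0\}=\{0\}.$$

Choose $c$ with $c^\top x\ge0$ on $L$ and $F=L\cap c^\perp$. Obtain $V_t$ by subtracting $tc$ from each column of $V_0$. Then $z\in\Gamma_>(V_t)$ for all $t$.

Suppose that there are unit vectors $x_t\in\Gamma_>(V_t)\cap L\cap\{p=0\}$ for all $t\in\mathbb N$. Every entry of $V_0^\top x_t$ exceeds $t\,c^\top x_t\ge0$. So any cluster point lies in $\Gamma_\geqq(V_0)\cap F\cap\{p=0\}$, which is impossible. Hence some $V_t$ has the required properties. □

**Proposition 4.1** *If $k\ge1$ and $n-k\ge A(d,2k+d)$, then $\kappa_W(n,d)\ge k$.*

*Proof* By Lemma 4.1, we may assume $\dim L>n-k$ and $\dim\Lambda>n-k-d$. On $S=\operatorname{span}L$, the form $p$ has an axis of dimension $2k+d$ at some $y$ in the relative interior of $L$. The intersection $K'$ of this axis with $\Lambda$ has dimension at least $k+1$.

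For $z\in S$ and $x\in K'$, we have $p(z+x)=\sum_{i\ge j}p_z^{[i]}(x)$. For $z$ near $y$, the term of highest degree in $x$ is uniformly definite on $K'$. So there are an open neighbourhood $U$ of $y$ in $S$ and some $r>0$ with

$$p(z+x)\ne0\qquad(z\in U,\ x\in K',\ \|x\|\ge r).$$

Choose $x_0\in K'$ with $\|x_0\|=r$, and a $k$-dimensional subspace $K\subseteq K'\cap x_0^\perp$. Then $p$ has no zero in the cylinder $C=U+x_0+K$, which contains the point $y+x_0\in L$.

The image of $C$ in $S/K$ is open and omits the origin. Its positive multiples therefore contain an open simplicial cone around the image of $y+x_0$. Pull back the $\dim S-k\le n-k$ inequalities of this cone and extend them to $\mathbb R^n$. This gives a matrix $V$ such that $\Gamma_>(V)$ meets $L$ but not $T$. □

For the proper condition, a single affine subspace is enough.

**Lemma 4.2** *If an affine subspace of codimension $c$ meets $L$ but not $T$, then the PMOGCQ$_{c+1}$ fails.*

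*Proof* Write the subspace as $z+K$ with $z\in L$. Since $0\in T$, we have $z\notin K$. Let $w_1,\dots,w_{c-1}$ be a basis of $(K+\mathbb Rz)^\perp$, and choose $v\in K^\perp$ with $v^\top z>0$. The matrix $V=(v,w_1,\dots,w_{c-1},-\sum_iw_i)$ satisfies $\Gamma_\ge(V)=\{t(z+x)\mid t>0,\ x\in K\}$. This set meets $L$ but not $T$. □

### 4.2 The Resulting Bounds

**Proposition 4.2** *For $n,d\ge2$, the savings satisfy*

*(a) $\kappa_W(n,2)\ge\lceil n/2\rceil-1$,*

*(b) $\kappa_W(n,3)\ge\frac14n^{1/3}-3$,*

*(c) $\kappa_P(n,3)\ge\sqrt{n/6}-3$,*

*(d) $\kappa_W(n,d)\ge\lfloor(n^{\alpha_d}-d)/3\rfloor$.*

*Proof* For part a, we must violate the WMOGCQ with at most $\lfloor n/2\rfloor+1$ columns. Choose the sign of $p$ so that its negative index $b$ on $S=\operatorname{span}L$ is at most $\lfloor n/2\rfloor$.

*Case 1: $p(y)>0$ for some $y\in L$.* In suitable coordinates $(t,u,w,z)$ on $S$, we have $p=t^2+\|u\|^2-\|w\|^2$ with $w\in\mathbb R^b$, and $y$ lies on the positive $t$-axis. The set $\{t>\|w\|\}\subseteq\mathbb R^{b+1}$ contains an open simplicial cone around $(1,0)$. Its $b+1$ inequalities violate the WMOGCQ$_{b+1}$.

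*Case 2: $p\le0$ on $L$, and $p(x)<0$ for some $x\in\Lambda$.* For $z\in T$, the function $s\mapsto p(z+sx)$ is maximal at $s=0$. Hence $\nabla p(x)^\top z=0$. Since $-\nabla p(x)^\top x>0$, the single column $-\nabla p(x)$ violates the WMOGCQ$_1$.

*Case 3: $p\le0$ on $L$, and $p=0$ on $\Lambda$.* For $z\in L$ and $x\in\Lambda$, the function $s\mapsto p(z+sx)$ is affine and nonpositive, hence constant. Apply Lemma 4.1 in the space $\Lambda^\perp$ to the pointed cone $L\cap\Lambda^\perp$. It gives $V$ with at most two columns, all in $\Lambda^\perp$. Both $\Gamma_>(V)$ and $L\cap\{p=0\}$ are invariant under $\Lambda$, so they are disjoint. Thus the WMOGCQ$_2$ fails, and part a is proved.

In the remaining parts, nothing needs to be shown if the chosen integer $k$ is nonpositive.

For part b, let $k=\lfloor(n/32)^{1/3}\rfloor-2$. Then $n\ge4(2k+4)^3\ge4(2k+3)^3+k$, so Propositions 3.1 and 4.1 apply.

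For part c, let $k=\lfloor\sqrt{n/6}\rfloor-2$. By Lemma 4.1 and (1), we may assume $\dim\Lambda\ge n-k-2$. Choose $y\in L$ with $p(y)\ne0$. The space $\Lambda\cap\nabla p(y)^\perp$ has dimension at least

$$6(k+2)^2-k-3>(3k+6)(3k+7)/2 .$$

By Lemma 3.1, $p$ vanishes on a subspace of it of dimension $3(k+2)$. There we have $p(y+x)=p(y)+\partial_yp(x)$. Diagonalization gives a subspace $K'$ of dimension $k+2$ on which $\partial_yp$ is zero or definite. For a sufficiently long vector $x_0\in K'$, the set $y+x_0+(K'\cap x_0^\perp)\subseteq L$ contains no zero of $p$. Its codimension is $n-k-1$, so Lemma 4.2 shows $\kappa_P(n,3)\ge k$.

For part d, let $k=\lfloor(n^{\alpha_d}-d)/3\rfloor$. Then $n\ge(3k+d)^{1/\alpha_d}\ge(2k+d)^{1/\alpha_d}+k$, so Theorem 3.1 and Proposition 4.1 apply. □

## 5 Limits of the Improvement

### 5.1 A Single Homogeneous Equation

For a nonzero form $p$, let $w(p)$ be the largest dimension of a subspace $K$ such that $p$ has no zero in $U+K$ for some nonempty open set $U$.

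**Lemma 5.1** *Let $p\ne0$ be a form on $\mathbb R^n$ with $2\le\deg p\le d$. Consider the constraint $p(x)=0$ at $\bar x=0$.*

*(a) The WMOGCQ$_m$ holds for $m<n-w(p)$. In particular, $\kappa_W(n,d)\le w(p)$.*

*(b) Some affine subspace of dimension $\kappa_P(n,d)$ contains no zero of $p$.*

*Proof* We have $T=\{p=0\}$ and $L=\mathbb R^n$, so the defect degree is at most $d$. If $V\in\mathbb R^{n\times m}$ violates the weak or the proper condition, then $\Gamma_>(V)$ or $\Gamma_\ge(V)$, respectively, is nonempty and contains no zero of $p$. Both sets are invariant under $\ker V^\top$, which has dimension at least $n-m$. The first set is also open. □

The next lemma lets us add many variables without creating new directions for open cylinders.

**Lemma 5.2** *Let $p(x,y)=c(y)+\sum_\mu x_\mu M_\mu(y)$, with a polynomial $c$ and distinct monomials $M_\mu$. Let $U$ be nonempty and open, and let $K$ be a subspace such that $p$ has no zero in $U+K$. Then the projection $(x,y)\mapsto y$ is injective on $K$.*

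*Proof* Suppose that $(x,0)\in K$ with $x\ne0$. The polynomial $\sum_\mu x_\mu M_\mu$ is nonzero, so it does not vanish at $y^0$ for some $(x^0,y^0)\in U$. Then $t\mapsto p(x^0+tx,y^0)$ is affine and nonconstant, and it has a zero. □

### 5.2 Defect Degrees Two and Three

**Theorem 5.1** *For all $n,d\ge2$ we have*

*(a) $\kappa_W(n,2)=\kappa_P(n,2)=\lceil n/2\rceil-1$,*

*(b) $\kappa_S(n,d)=0$.*

*Proof* For part a, take a quadratic form $p$ of signature $(\lceil n/2\rceil,\lfloor n/2\rfloor)$. If $p$ has no zero in $z+K$, then $z\notin K$, and $p$ is semidefinite on $K+\mathbb Rz$. Hence $\dim K+1\le\lceil n/2\rceil$. Lemma 5.1b, Proposition 4.2a and $\kappa_W\le\kappa_P$ give the claim.

For part b, we extend the three-dimensional example of [15, Th. 4.2d]. The constraints $x_1,x_2\ge0$, $x_1x_2=0$ on $\mathbb R^n$ have defect degree two at $0$. Here $L=\{x\mid x_1,x_2\ge0\}$, and $T$ is the boundary of $L$. Let $V\in\mathbb R^{n\times(n-1)}$ satisfy $\Gamma_\geqq(V)\cap T=\{0\}$, and suppose that $0\ne z\in\Gamma_\geqq(V)\cap L$. Then $z_1,z_2>0$.

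A nonzero vector $v\in\ker V^\top$ is not in $T$, so $(v_1,v_2)\ne0$. The line $z+\mathbb Rv\subseteq\Gamma_\geqq(V)$ therefore meets $T$, necessarily at $0$. Thus $z\in\ker V^\top$. From $T+\mathbb Rz=\mathbb R^n$ we obtain $\Gamma_\geqq(V)=\mathbb Rz$. But $n-1$ homogeneous linear inequalities cannot define $\{0\}$ in the $(n-1)$-dimensional space $\mathbb R^n/\mathbb Rz$. So the SMOGCQ$_{n-1}$ holds. □

**Theorem 5.2** *For all $n\ge2$ we have*

*(a) $\frac14n^{1/3}-3\le\kappa_W(n,3)\le4\lceil n^{1/3}\rceil$,*

*(b) $\sqrt{n/6}-3\le\kappa_P(n,3)\le\sqrt{6n}$.*

*Proof* The lower bounds are in Proposition 4.2. The upper bounds rest on two observations.

First, a cubic form $p$ without zeros in $z+K$ vanishes on $K$. Otherwise $t\mapsto p(z+tx)$ would have degree three for some $x\in K$, and hence a real root.

Second, for every $R$ there is a nonzero cubic form $c_R$ on $\mathbb R^R$ that vanishes on no subspace of dimension $k\ge\sqrt{6R}$. This is the usual dimension count. Vanishing on a given subspace imposes $\binom{k+2}3$ independent linear conditions, and this exceeds the dimension $k(R-k)$ of the Grassmannian.

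Part b now follows from Lemma 5.1b with $p=c_n$.

In part a, the upper bound is trivial for $n<12$. For $n\ge12$, put $r=\lceil n^{1/3}\rceil$, so that $r+r^2\le n\le r^3$. Let $u\in\mathbb R^r$ and $y\in\mathbb R^{r^2}$. Choose a set $I\subseteq\{1,\dots,r\}\times\{1,\dots,r^2\}$ with $n-r-r^2$ elements, and define the cubic form in $n$ variables

$$p(x,u,y)=c_{r^2}(y)+\sum_{(a,b)\in I}x_{ab}\,u_a\,y_b.\tag{7}$$

Suppose that $p$ has no zero in $U+K$, with $U$ nonempty and open. By Lemma 5.2, the subspace $K\cap\{u=0\}$ projects injectively to the $y$-space. Since $p$ vanishes on $K$, the form $c_{r^2}$ vanishes on the image. Hence $\dim K-r<\sqrt6\,r$, which gives $w(p)\le4r$. Lemma 5.1a completes the proof. □

**Remark 5.1** It is asked in [15, Sect. 6] whether the WMOGCQ and the PMOGCQ coincide. By Theorem 5.2, even their savings differ in order of magnitude. The equation $p=0$ from (7) separates them on a long range. Fixing $u=0$ and a point $y$ with $c_{r^2}(y)\ne0$ gives an affine subspace of codimension $r^2+r$ without zeros. By Lemmas 4.2 and 5.1a, the WMOGCQ$_m$ holds and the PMOGCQ$_m$ fails whenever $r^2+r<m<n-4r$.

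### 5.3 Arbitrary Defect Degree

**Lemma 5.3** *Let $k\ge0$, $n_0=k+1$ and $n_{i+1}=n_i+\binom{n_i+3}4$. For every $n$ with $k+1\le n\le n_i$, there is a nonzero form $p$ on $\mathbb R^n$ with $\deg p\le5i+1$ and $w(p)\le k$. For $n>k+1$ it may be chosen with $\deg p\ge2$.*

*Proof* For $i=0$, take $p=y_1$ on $\mathbb R^{k+1}$. For the induction step it suffices to treat $n_i<n\le n_{i+1}$. Let $p$ be the form already constructed on $\mathbb R^{n_i}$. Choose $n-n_i$ distinct monomials $M_\mu$ of degree four in $y\in\mathbb R^{n_i}$, and put

$$\tilde p(x,y)=p(y)\sum_\mu x_\mu M_\mu(y).$$

This raises the degree by five. Suppose that $\tilde p$ has no zero in $U+K$, with $U$ nonempty and open. By Lemma 5.2, applied to the second factor, $K$ projects injectively to the $y$-space. The projection of $U+K$ is an open cylinder without zeros of $p$. Hence $\dim K\le w(p)\le k$. □

**Theorem 5.3** *Let $n\ge2$.*

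*(a) For every $d\ge2$,*

$$\Big\lfloor\frac{n^{\alpha_d}-d}3\Big\rfloor\le\kappa_W(n,d)\le3n^{\beta_d}.$$

*The lower bound also holds for $\kappa_P(n,d)$.*

*(b) Let $d^*(n)$ be the least $d\ge2$ with $\kappa_W(n,d)=0$, that is, the least $d$ for which the threshold $m\ge n$ cannot be lowered for the WMOGCQ. Then*

$$\big(\tfrac15\log\log n\big)^{1/5}<d^*(n)\le16+\tfrac52\log\log n .$$

*The upper bound is witnessed by a single homogeneous equation of at most this degree.*

*Proof* The numbers in Lemma 5.3 satisfy $n_{i+1}\ge n_i^4/24$, and hence

$$n_{i+1}/3\ge(n_i/3)^4.\tag{8}$$

In part a, the lower bound is Proposition 4.2d. For the upper bound, let $i=\lfloor(d-1)/5\rfloor$ and $k+1=\lceil3n^{\beta_d}\rceil$. If $n\le k+1$, then trivially $\kappa_W(n,d)\le k$. Otherwise (8) gives $n\le n_i$, and Lemmas 5.3 and 5.1a yield the same inequality.

For the upper bound in part b, take $k=0$. Then $n_2=7$, and (8) gives $n_i\ge2^{4^{i-2}}$ for $i\ge2$. So $n\le n_i$ for $i=2+\lceil\frac12\log\log n\rceil$. Lemma 5.3 provides a form $p$ with $w(p)=0$ and $2\le\deg p\le16+\frac52\log\log n$. By Lemma 5.1a, the equation $p=0$ satisfies the WMOGCQ$_{n-1}$ at the origin.

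For the lower bound, let $\kappa_W(n,d)=0$. Part a implies $n<(d+3)^{1/\alpha_d}$, and therefore

$$\log\log n<4d^5+\log\log(d+3)\le5d^5.\qquad\square$$

## 6 Final Remarks

The savings $\kappa_W$ and $\kappa_P$ are now known exactly for defect degree two, and up to constant factors for defect degree three. For general $d$, Theorem 5.3 places the best exponent for the WMOGCQ between $2^{-4d^5}$ and $4^{-\lfloor(d-1)/5\rfloor}$. We have not closed this gap, and we do not know whether $d^*(n)=\Theta(\log\log n)$. For fixed $d\ge4$, the exact orders of $\kappa_W(n,d)$ and $\kappa_P(n,d)$ are not determined here.

## A Proof of Lemma 3.3

We follow Dol'nikov and Karasev [4], who combine a Borsuk–Ulam argument with the averaging method of Milman [12]. To obtain an explicit bound, we symmetrize under one elementary abelian group at a time. The topological input is the following special case of a lemma of Volovikov [16], which is also due to Özaydin.

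*Let $H=(\mathbb Z/2)^t$ act freely on an $(r-1)$-connected finite cell complex $Y$. Let $W$ be a real representation of $H$ of dimension at most $r$ without nonzero fixed vectors. Then every continuous equivariant map $Y\to W$ has a zero.*

Call a form on $\mathbb R^u$ *radial* if it is invariant under the orthogonal group. A radial form is zero or definite. Let $\mathcal R_l(M)$ be the span of all products $\prod_{b=1}^M\varphi_b(\eta_b)$ of forms in $\eta_1,\dots,\eta_M\in\mathbb R^u$ in which every factor of degree at most $l$ is radial. The space $\mathcal R_0(M)$ contains all polynomials.

**Claim.** Let $0\le l<d$ and $M\ge1$. There is some $M'\le u^{2d^2+2d+2}M^{d+1}$ with the following property. Any $u$ forms of degree at most $d$ in $\mathcal R_l(M')$ are pulled back into $\mathcal R_{l+1}(M)$ by a common injective linear map.

*Averaging.* By Carathéodory's theorem, the Haar mean of $O^{\otimes(l+1)}$ over the orthogonal group is a convex combination of at most $u^{2d}+1$ such tensors. After splitting weights, we may index the matrices $O_\sigma$ and their positive weights $\omega_\sigma$ by an elementary abelian $2$-group $G$ with $|G|\le2u^{2d}$. Put $U_\sigma=\omega_\sigma^{1/(l+1)}O_\sigma$. Composition with $U_\sigma$ preserves radial forms. Moreover, $\sum_\sigma\varphi\circ U_\sigma$ is radial for every form $\varphi$ of degree $l+1$.

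*Symmetrization.* Put $N=1+u(M|G|u)^d$ and $M'=MN$, which satisfies the stated bound. Denote the vector variables of the given forms by $\xi_{b,i}$ with $b\le M$ and $i\le N$. Let $Y$ be the product of $M$ copies of the $N$-fold join of $G$. It is $(N-2)$-connected, and $G^M$ acts freely on it.

A point of $Y$ consists of $M$ formal convex combinations $\sum_i\lambda_{b,i}\sigma_{b,i}$. It defines the substitution

$$\xi_{b,i}=\lambda_{b,i}\,\zeta_{b,\sigma_{b,i}}$$

in new variables $\zeta_{b,\sigma}\in\mathbb R^u$. The substituted forms lie in $\mathcal R_l(M|G|)$. Their tuple depends continuously and equivariantly on the point of $Y$, where $G^M$ acts by shifting the second indices of the $\zeta_{b,\sigma}$. The tuple ranges in a space of dimension at most $N-1$. Apply Volovikov's lemma to the tuple minus its mean over $G^M$. This gives a point of $Y$ at which all substituted forms are $G^M$-invariant.

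*Combination.* Now substitute $\zeta_{b,\sigma}=U_\sigma\eta_b$. The composite substitution is injective, since for each $b$ some $\lambda_{b,i}$ is positive. By invariance, the result does not change if we first average over $G^M$. Averaging and substituting turn a product $\prod_{b,\sigma}\varphi_{b,\sigma}(\zeta_{b,\sigma})$ into $\prod_b\psi_b(\eta_b)$, where

$$\psi_b(\eta)=\frac1{|G|}\sum_{\tau\in G}\prod_{\sigma\in G}\varphi_{b,\sigma}(U_{\sigma+\tau}\eta).$$

Let $\deg\psi_b\le l+1$. Then either all $\varphi_{b,\sigma}$ have degree at most $l$ and are radial, or one of them has degree $l+1$ and the others are constant. In both cases $\psi_b$ is radial. This proves the claim.

Apply the claim for $l=0,\dots,d-1$, with the sizes chosen so that the last step has $M=1$. The forms end up in $\mathcal R_d(1)$, so they are radial on a $u$-dimensional subspace. The number of scalar variables needed is at most $u^e$, where

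$$e=1+(2d^2+2d+2)\,\frac{(d+1)^d-1}d\le3(d+1)^{d+1}=\gamma.\qquad\square$$
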